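\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\bm}{\boldsymbol}
\def\tr{{\rm tr}}
\def\var{{\rm Var}}
\def\bmv{\bm\varepsilon}
\def\bms{{\bf\Sigma}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\D{{\bf D}}
\def\I{{\bf I}}
\def\K{{\bf K}}
\def\W{{\bf W}}
\def\bO{{\bf O}}
\def\U{\bm U}
\def\V{\bm V}
\def\X{\bm X}
\def\ba{\bm a}
\def\bb{\bm b}
\def\be{\bm e}
\def\bu{\bm u}
\def\bv{\bm v}
\def\bw{\bm w}
\def\bx{\bm x}
\def\by{\bm y}
\def\one{{\bf 1}}

\title{\bf How Many Outliers Can a High Dimensional\\ White Noise Test Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test white noise against an elliptical first-order moving average in dimension $p$, when an adversary may replace $m$ of the $n$ observations. The scatter matrix is unknown but well conditioned, the lag coefficient $\A_1$ has bounded spectral norm, and the radial variable and its inverse have bounded second moments. The usual spatial-sign test fails in this setting: three outliers drive its size to one if $p/n\to\infty$. For $n=O(p^2)$ and a known $m$ up to a small constant fraction of $n$, we prove that the minimax detection boundary is $\|\A_1\|_F^2\asymp(p/n)(1+m/\sqrt n)$, with no logarithmic factor. A Huber-type version of the spatial-sign statistic attains it in polynomial time. If $n=o(p^2)$ and $m=o(\sqrt n)$, the new test keeps the local power function that \citet{zcw} gave for the spatial-sign test on clean data. No valid test can do so once $m$ is of order $\sqrt n$.
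\end{abstract}

\noindent{\it Keywords:} Adversarial contamination, High-dimensional data, Minimax testing, Spatial sign, White noise test

\section{Introduction}
This paper is about testing for serial correlation in a $p$-dimensional time series of length $n$, when $p$ is large and some observations are gross errors. The portmanteau tests of \citet{bp} and \citet{hosking} are designed for fixed $p$. For large $p$, \citet{cyz} and \citet{tsay} studied max-type statistics, which suit sparse alternatives. \citet{llyy}, \citet{flm} and \citet{chll} studied sum-type statistics, which suit dense ones.

Spatial signs are the standard way to make a sum-type test robust; see \citet{feng} for a recent account. \citet{pv} proposed a high dimensional sign portmanteau test for spherical directions. \citet{zcw} extended it to general scatter matrices and gave its local power function under a first-order moving average with elliptical innovations. A spatial sign removes the length of an observation, which protects against heavy tails. It does not protect against wrong directions. We show that the test loses its level when many more than $\sqrt{n/p}$ consecutive observations, and at least three, are stuck at one value. To our knowledge, it is not known how many outliers a high dimensional white noise test can tolerate, or at what cost in power.

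Such questions have been studied for independent Gaussian samples. \citet{dk} showed that a constant fraction of outliers raises the sample size needed for covariance testing from order $p$ to order $p^2$. For mean testing against an adaptive adversary, \citet{nar} and \citet{chlln} found the optimal sample size up to logarithmic factors, the latter with a polynomial time test. One such factor arises because outliers can imitate the largest row sums of a clean Gram matrix. A similar factor appears in the work of \citet{ajksz} on random graphs with corrupted nodes. \citet{sk} showed how to calibrate a statistic of bounded sensitivity under corruption, and obtained minimax rates in kernel metrics. These results do not cover serially dependent data.

We answer the question in the moving average model of \citet{zcw}, assuming well conditioned scatter, a bounded lag coefficient, second moments for the radius and its inverse, and $n=O(p^2)$. Then $m$ outliers, up to a small fraction of $n$, multiply the minimax detection boundary by a factor of exact order $1+m/\sqrt n$. If $n=o(p^2)$, a test that is valid under $m$ outliers can keep the local power function of \citet{zcw} if and only if $m=o(\sqrt n)$. The main tool is a new bounded-influence version of a quadratic statistic. It is the value of a two-player game, and it is computed by a short fixed point iteration. We combine it with a spectral filter in the style of \citet{ajksz} and \citet{chlln}, and with a sign-flip form of the calibration of \citet{sk}. The lower bound uses the coupling of \citet{marton}.

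Section 2 describes the test and states the results, and Section 3 contains the proofs. The paper is theoretical and includes no simulation study.

\section{Test Procedure}
Let the clean series be
\begin{align}\label{model}
\bmv_t=\A_0r_t\bu_t+\A_1r_{t-1}\bu_{t-1},\qquad t=1,\dots,n,
\end{align}
where the pairs $(r_t,\bu_t)$, $t\ge0$, are i.i.d., $\bu_t$ is uniform on the unit sphere of $\mathbb R^p$, and $r_t>0$ is independent of $\bu_t$. We test
\[
H_0:\A_1=\bm0\qquad\text{versus}\qquad H_1:\A_1\ne\bm0
\]
at a fixed level $\alpha\in(0,1)$. We observe an {\it $m$-contamination} of the series, that is, random vectors $\X_1,\dots,\X_n$ with $\#\{t:\X_t\neq\bmv_t\}\le m$. The positions and values of the outliers may depend on the whole clean series. The bound $m$ is known. The matrices $\A_0,\A_1$ and the law of $r_t$ are unknown, and they may change with $n$, as may $p$ and $m$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\bms_j=\A_j^\top\A_j$ and $c_1=E(r_t)E(r_t^{-1})$. The signal is measured by
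\[
\Delta=\frac np\,\tr(\bms_1)=\frac np\|\A_1\|_F^2 .
\]
For a constant $M\ge2$ we use the following conditions.
\begin{itemize}
\item[(C1)] {\it (Coefficients)} $\|\A_0\|$, $\|\A_0^{-1}\|$ and $\|\A_1\|$ are at most $M$.
\item[(C2)] {\it (Radius)} $E(r_t^2)E(r_t^{-2})\le M$.
\item[(C3)] {\it (Dimension)} $n\le Mp^2$.
\end{itemize}
Condition (C1) allows $\A_1$ to be dense, sparse or of low rank. Condition (C2) covers the normal law, finite normal scale mixtures and the multivariate $t$ with more than two degrees of freedom. Condition (C3) puts no upper bound on $p$.

Let $U(\bx)=\bx/\|\bx\|$, with $U(\bm0)=\bm0$, and let $\U_t=U(\X_t)$. The lag one test of \citet{zcw} rejects when $T_S/\hat\sigma_S$ exceeds the upper normal quantile $z_\alpha$, where
\[
T_S=\frac1{n-1}\sum_{2\le s<t\le n}\U_s^\top\U_t\,\U_{s-1}^\top\U_{t-1},\qquad
\hat\sigma_S=\frac{\sqrt2}{n(n-1)}\sum_{1\le s<t\le n}(\U_s^\top\U_t)^2 .
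\]
For clean data with $p\asymp n$ and $\Delta=O(1)$, they give the power function
\begin{align}\label{betaS}
\beta_S=\Phi\left(-z_\alpha+\frac{c_1^2\,n\,\tr(\bms_0\bms_1)}{\sqrt2\,\tr(\bms_0^2)}\right).
\end{align}
A very simple contamination breaks this test.

\begin{theorem}\label{th1}
Suppose that $H_0$ and (C1) hold, $n,p\to\infty$, $3\le m\le n$ and $m^2p/n\to\infty$. If the first $m$ observations are replaced by one fixed unit vector, then $P(T_S/\hat\sigma_S>z_\alpha)\to1$.
\end{theorem}

We now construct a robust test. Let $\widetilde\W$ be the symmetric matrix with entries
\[
\widetilde W_{st}=\frac p{\sqrt n}\,\U_s^\top\U_t\,\U_{s-1}^\top\U_{t-1}\,I(|s-t|\ge3),\qquad s,t\in\mathcal I=\{2,\dots,n\},
\]
and let $\W$ be the same matrix computed from the clean series. For a symmetric matrix $\K$ indexed by $\mathcal I$, put $T(\K)=\one^\top\K\one$. Apart from scaling and the pairs with $|s-t|\le2$, $T(\widetilde\W)$ is $T_S$. For $\lambda>0$ we replace $T$ by
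\[
F(\K)=\max_{\ba\in[0,1]^{\mathcal I}}\ \min_{\bb\in[0,1]^{\mathcal I}}\mathcal L_{\K}(\ba,\bb),\qquad
\mathcal L_{\K}(\ba,\bb)=(\ba\circ\bb)^\top\K(\ba\circ\bb)-\lambda\|\one-\ba\|^2+\lambda\|\one-\bb\|^2,
\]
where $\circ$ is the entrywise product. One player wants a large value, the other a small one, and either can remove an index at the price $\lambda$. Bounding sensitivity through an optimization problem is in the spirit of the Lipschitz extensions of \citet{knrs}.

\begin{proposition}\label{prop}
(i) If $\D={\rm diag}(d_t)$ with $0\le d_t\le1$, then $|F(\D\K\D)-F(\K)|\le\lambda\sum_t(1-d_t)$.

(ii) If $\|\K\|\le\lambda/2$, the entrywise map $\bw\mapsto(\one-|\K\bw|/\lambda)_+$ is a contraction with constant $1/2$. Its fixed point $\bw$ satisfies $\|\one-\bw\|\le\sqrt n\,\|\K\|/\lambda$, and
\[
F(\K)=\sum_t\psi_\lambda\{(\K\bw)_t\},\qquad \psi_\lambda(x)=\max\{-\lambda,\min(x,\lambda)\}.
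\]

(iii) In the setting of (ii), every symmetric $\K'$ satisfies
\[
|F(\K+\K')-F(\K)-\bw^\top\K'\bw|\le\mathcal R(\K'):=\max_{\|\bx\|_\infty\le1}\Big\{2|\bx^\top\K'\bw|+|\bx^\top\K'\bx|-\frac\lambda2\|\bx\|^2\Big\}.
\]
\end{proposition}

Thus $F$ applies the function of \citet{huber} to weighted row sums, and the weights are determined by those same row sums. By (i), deleting an index changes $F$ by at most $\lambda$. This bound includes the effect of the index on all other rows.

Write $\K_S$ for $\K$ with the rows and columns outside $S$ set to zero. For a sign vector $\be$, write $\K^{\be}=(e_se_tK_{st})$. Choose $L\ge2$ and put $\lambda=L^2$. The Huberized spatial-sign (HS) test has three steps.
\begin{itemize}
\item[1.] Start with $d_t=1$ for all $t\in\mathcal I$, and let $S=\{t:d_t>0\}$ throughout. While $\|\widetilde\W_S\|>L$, take a unit eigenvector $\bv$ of $\widetilde\W_S$ for an eigenvalue of largest modulus, and replace each $d_t$ by $d_t-v_t^2\min_{s:v_s\ne0}(d_s/v_s^2)$.
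\item[2.] If $|\mathcal I\setminus S|>10m$, reject $H_0$.
\item[3.] Otherwise draw independent uniform sign vectors $\be_1,\dots,\be_n$, and reject $H_0$ if
\[
\hat\pi=\frac{1+\#\{j:F(\widetilde\W_S^{\be_j})\ge F(\widetilde\W_S)-28m\lambda\}}{n+1}\le\alpha .
\]
\end{itemize}
Each pass of Step 1 removes an index. All matrices in Step 3 have norm at most $L\le\lambda/2$, so $F$ is computed by Proposition \ref{prop}(ii). Hence the test runs in polynomial time.

Call a series {\it sign symmetric} if its law is unchanged when any of its terms are multiplied by $-1$. This holds under $H_0$, and also for independent symmetric vectors multiplied by an independent volatility process.

\begin{theorem}\label{th2}
For every $m$-contamination of any sign symmetric series, the HS test rejects with probability at most $\alpha+P(\|\W\|>L/2)$. Under $H_0$, (C1) and (C3), the last term is at most $Cn^{-4}$ for all $L\ge L_0$, where $C$ and $L_0$ depend only on $M$.
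\end{theorem}

Next we study the power. The first result shows that $o(\sqrt n)$ outliers cost nothing asymptotically.

\begin{theorem}\label{th3}
Assume (\ref{model}), (C1) and (C2), and let $n\to\infty$ with $n=o(p^2)$, $m=o(\sqrt n)$ and $\Delta=O(1)$. Let $L\to\infty$ with $L\le\log n$ and $L^2m=o(\sqrt n)$. Then, uniformly over all $m$-contaminations,
\[
P(\text{the HS test rejects})-\beta_S\to0 .
\]
\end{theorem}

In particular, the factor $c_1^2\ge1$ that spatial signs gain under heavy tails is retained. The comparison is with formula (\ref{betaS}). The adjacent pairs that we omit can add a term in $\tr^2(\A_0^\top\A_1)$ to the mean of a sum-type statistic, as in Theorem 5 of \citet{flm}. That term is not part of (\ref{betaS}), and the HS test does not use it.

For larger $m$, a constant $L$ gives the following guarantee.

\begin{theorem}\label{th4}
Let $\beta\in(0,1)$. There are positive constants $L\ge L_0$, $C_*$, $c_*$ and $n_0$, depending only on $\alpha,\beta,M$, with the following property. Assume (\ref{model}), (C1)--(C3), $n\ge n_0$ and $m\le c_*n$. If
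\[
\Delta\ge C_*\left(1+m/\sqrt n\right),
\]
then the HS test rejects with probability at least $1-\beta$ under every $m$-contamination.
\end{theorem}

The last theorem bounds the power of every valid test, even when the null law is known and the alternative is observed without outliers.

\begin{theorem}\label{th5}
Let $n\ge2$, $p\ge4$ and $0<\Delta\le n/6$. Consider any test whose rejection probability is at most $\alpha$ under every $m$-contamination of i.i.d. $N(\bm0,\I_p)$ vectors. There is a Gaussian model (\ref{model}) with signal $\Delta$, satisfying (C1) and (C2) with $M=2$, under which the power of this test on clean data is at most
\[
\alpha+\min\left\{2\Delta,\ \frac{6(n\Delta^2+\sqrt n\,\Delta)}{m^2}\right\}.
\]
For these models, $\beta_S\to\Phi(-z_\alpha+\Delta/\sqrt2)$ when $\Delta$ is fixed and $n,p\to\infty$.
\end{theorem}

We draw two conclusions.
\begin{itemize}
\item[(1)] {\it The detection boundary.} If $\Delta=c(1+m/\sqrt n)$ with $c\le1/12$, the bound in Theorem \ref{th5} is at most $\alpha+14c$; use its first term for $m\le\sqrt n$ and its second otherwise. By Theorem \ref{th2}, the HS test run at nominal level $\alpha/2$ has level $\alpha$ for large $n$. So, for $\alpha+\beta<1$ and in the setting of Theorem \ref{th4}, the smallest separation at which a level $\alpha$ test can guarantee power $1-\beta$ is
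\[
\|\A_1\|_F^2\asymp\frac pn\left(1+\frac m{\sqrt n}\right).
\]
A small constant fraction of outliers moves the boundary from $p/n$ to $p/\sqrt n$.
\item[(2)] {\it The condition $m=o(\sqrt n)$ is necessary.} If $m\ge c\sqrt n$ along a subsequence, the limiting power in Theorem \ref{th5} is at most $\alpha+6\Delta^2/c^2$. For small $\Delta$ this is below $\Phi(-z_\alpha+\Delta/\sqrt2)$. Hence no test of asymptotic level $\alpha$ under contamination satisfies the conclusion of Theorem \ref{th3}.
\end{itemize}
Like the power analysis of \citet{zcw}, our results concern one lag. We do not treat $n/p^2\to\infty$. The constants in Steps 2 and 3 are not optimized, so the test may be conservative in small samples.

\section{Appendix}
Below, $C$ and $c$ denote positive constants that depend only on $M$. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$. We use the symmetrization, contraction and Efron--Stein inequalities \citep{blm}. The last is used in the following form: if $f$ is a function of independent variables and $f_i$ does not depend on the $i$th one, then $\var(f)\le\sum_iE(f-f_i)^2$.

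Let $\V_t=U(\A_0\bu_t)$. We have $|\bx^\top\V_t|\le M|\bx^\top\A_0\bu_t|$ and $\|\by^\top\bu_t\|_{L^k}\le C\sqrt{k/p}\,\|\by\|$. Hence, for every fixed matrix $\B$, all $k\ge2$ and $s\ne t$,
\begin{align}\label{mom}
\big\|\,\|\B\V_t\|\,\big\|_{L^k}\le C\sqrt{k/p}\,\|\B\|_F,\qquad \|\V_s^\top\B\V_t\|_{L^k}\le Ck\|\B\|_F/p .
\end{align}

\subsection{Proof of Theorem \ref{th1}}
Let $\bv$ be the repeated vector and $Y_t=\U_t\U_{t-1}^\top$. Then
\[
(n-1)T_S=\binom{m-1}2+(m-1)\sum_{t>m}\langle\bv\bv^\top,Y_t\rangle+\sum_{m<s<t}\langle Y_s,Y_t\rangle .
\]
Random sign changes of $\V_{m+1},\dots,\V_n$ multiply $Y_{m+1},\dots,Y_n$ by independent signs. So the summands are centered and uncorrelated. By (\ref{mom}) and successive conditioning their second moments are $O(p^{-2})$, except that of $\langle\bv\bv^\top,Y_{m+1}\rangle$, which is $O(p^{-1})$. The last two terms are therefore $O_p(m/\sqrt p+m\sqrt n/p+n/p)=o_p(m^2)$. Also $(n-1)\hat\sigma_S=O_p(n/p+m^2/n)=o_p(m^2)$. Since $\binom{m-1}2\ge m^2/9$, the ratio $T_S/\hat\sigma_S$ tends to infinity in probability. \hfill$\Box$

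\subsection{Proof of Proposition \ref{prop}}
(i) For $a,d\in[0,1]$ we have $(1-ad)^2-(1-a)^2=(1-d)a(2-a-ad)\le1-d$. With $\bm d=(d_t)$ and $\delta=\lambda\sum_t(1-d_t)$, this gives
\[
\mathcal L_{\K}(\ba,\bb\circ\bm d)-\delta\le\mathcal L_{\D\K\D}(\ba,\bb)\le\mathcal L_{\K}(\ba\circ\bm d,\bb)+\delta .
\]
Take the minimum over $\bb$ and then the maximum over $\ba$.

(ii) The map has Lipschitz constant at most $\|\K\|/\lambda$. Put $\bm R=\K\bw$. Then $0\le1-w_t\le|R_t|/\lambda$, which bounds $\|\one-\bw\|$. Let $(a_t^*,b_t^*)=(1,w_t)$ if $R_t\ge0$, and $(a_t^*,b_t^*)=(w_t,1)$ otherwise. At $(\ba^*,\bb^*)$,
\[
\partial_{a_t}\mathcal L_{\K}=2b_t^*R_t+2\lambda(1-a_t^*),\qquad\partial_{b_t}\mathcal L_{\K}=2a_t^*R_t-2\lambda(1-b_t^*).
\]
If $R_t\ge0$, the first derivative is nonnegative and $a_t^*=1$. The second equals $2(R_t-\lambda)_+$, which vanishes unless $b_t^*=0$. The case $R_t<0$ is symmetric. So the first order conditions hold for a maximum in $\ba$ and a minimum in $\bb$ over the cube. The Hessian in $\ba$ is at most $-\lambda\I$, and the Hessian in $\bb$ is at least $\lambda\I$. Hence, for all $\ba,\bb$ in the cube,
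\begin{align}\label{saddle}
\mathcal L_{\K}(\ba,\bb^*)+\frac\lambda2\|\ba-\ba^*\|^2\le\mathcal L_{\K}(\ba^*,\bb^*)\le\mathcal L_{\K}(\ba^*,\bb)-\frac\lambda2\|\bb-\bb^*\|^2 .
\end{align}
Thus $F(\K)=\mathcal L_{\K}(\ba^*,\bb^*)=\sum_t\{w_tR_t+\lambda\,{\rm sgn}(R_t)(1-w_t)^2\}=\sum_t\psi_\lambda(R_t)$.

(iii) We have $F(\K+\K')\le\max_{\ba}\mathcal L_{\K+\K'}(\ba,\bb^*)$. Write $\ba\circ\bb^*=\bw+\bx$, so that $\|\bx\|_\infty\le1$ and $\|\bx\|\le\|\ba-\ba^*\|$. By (\ref{saddle}),
\[
\mathcal L_{\K+\K'}(\ba,\bb^*)\le F(\K)-\frac\lambda2\|\bx\|^2+(\bw+\bx)^\top\K'(\bw+\bx).
\]
This gives the upper bound. The lower bound follows in the same way from $F(\K+\K')\ge\min_{\bb}\mathcal L_{\K+\K'}(\ba^*,\bb)$. \hfill$\Box$

\subsection{Some Lemmas}
Let $\eta_0,\dots,\eta_n$ be i.i.d., and let $P_t$ and $Q_t$ be fixed square integrable $p\times p$ matrix functions of $(\eta_{t-2},\eta_{t-1},\eta_t)$. Let $[P,Q]$ be the matrix with entries $pn^{-1/2}\langle P_s,Q_t\rangle I(|s-t|\ge3)$, $s,t\in\mathcal I$. Define the second moment operator $\Gamma_P$ by $\langle\B,\Gamma_P\B\rangle=E\langle P_t,\B\rangle^2$, and put
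\[
\sigma^2=np^2\,\tr(\Gamma_P\Gamma_Q),\qquad\nu^2=np^2\|\Gamma_P\|\|\Gamma_Q\| .
\]

Suppose that a symmetric $\K$ is a sum of such matrices. Then $\eta_i$ enters only its rows and columns $i,i+1,i+2$, and the corresponding diagonal block is zero. Deleting these rows and columns in the Efron--Stein inequality gives, by Proposition \ref{prop}(i),
\begin{align}\label{es}
\var\{F(\K)\}\le9\lambda^2(n+1),\qquad\var\{T(\K)\}\le36E\|\K\one\|^2 .
\end{align}

We also use a standard decoupling. Color $0,\dots,n$ red or blue by fair coins. Let $I$ be the set of $t$ for which $t-2,t-1,t$ are all red, and $J$ the set for which they are all blue. Then $P(s\in I,t\in J)$ is $1/64$ if $|s-t|\ge3$ and zero otherwise. So $[P,Q]$ is $64$ times the average, over colorings, of its restriction to $I\times J$. Splitting $I$ and $J$ by residues modulo $3$ divides this restriction into nine {\it blocks}. Within a block, all the $P_s$ and $Q_t$ are independent.

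Let $\mathcal X_a=\{\bx:\|\bx\|_\infty\le1,\|\bx\|\le a\}$ and $N_{a,b}(\K)=\max\{|\bx^\top\K\by|:\bx\in\mathcal X_a,\by\in\mathcal X_b\}$.

\begin{lemma}\label{l1}
For $\K=[P,Q]$ and all $a,b>0$,
\[
E\|\K\|_F^2\le\sigma^2,\qquad E\|\K\one\|^2\le5\sigma^2+n\nu^2,\qquad EN_{a,b}(\K)\le C\{ab\nu+(a+b)\sigma\}.
\]
\end{lemma}
{\it Proof.} For $|s-t|\ge3$ we have $E\langle P_s,Q_t\rangle^2=\tr(\Gamma_P\Gamma_Q)$, which gives the first bound. Next, $P_s$ is independent of $\{Q_t:|t-s|\ge3\}$, the $Q_t$ are $2$-dependent, and $\|EQ_t\|_F^2\le\|\Gamma_Q\|$. Hence
\[
E(\K\one)_s^2\le p^2n^{-1}\{n^2\|\Gamma_P\|\|\Gamma_Q\|+5n\,\tr(\Gamma_P\Gamma_Q)\},
\]
which gives the second bound.

For the third, let $\zeta_i$ be at most $n$ i.i.d. vectors with second moment operator $\Gamma$, let $\xi_i$ be independent random signs, and let $\mathcal G$ be a bounded set. We claim that
\begin{align}\label{contr}
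E\sup_{g\in\mathcal G,\,\bx\in\mathcal X_a}\sum_ix_i\langle\zeta_i,g\rangle\le a\sqrt n\sup_{g\in\mathcal G}\|\Gamma^{1/2}g\|+2E\sup_{g\in\mathcal G}\Big\langle\sum_i\xi_i\zeta_i,g\Big\rangle .
\end{align}
For $u>0$, the function $\phi(z)=\max_{|x|\le1}(xz-ux^2/2)$ is $1$-Lipschitz and satisfies $0\le\phi(z)\le z^2/(2u)$. The sum on the left is at most $ua^2/2+\sum_i\phi(\langle\zeta_i,g\rangle)$. The mean of the last sum is at most $n\|\Gamma^{1/2}g\|^2/(2u)$. By symmetrization and contraction, the expected supremum of its centered version is at most the last term of (\ref{contr}). Optimizing over $u$ proves the claim.

By decoupling it suffices to treat one block. Given the $Q_t$, apply (\ref{contr}) with $\zeta_s=P_s$ and $\mathcal G=\{\sum_ty_tQ_t:\by\in\mathcal X_b\}$. By the Cauchy--Schwarz inequality, the last term of (\ref{contr}) has mean at most $2bn\,\tr^{1/2}(\Gamma_P\Gamma_Q)$. A second use of (\ref{contr}), with $\zeta_t=\Gamma_P^{1/2}Q_t$ and $\mathcal G$ the unit ball, gives
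\[
E\sup_{\by\in\mathcal X_b}\Big\|\Gamma_P^{1/2}\sum_ty_tQ_t\Big\|_F\le b(n\|\Gamma_P\|\|\Gamma_Q\|)^{1/2}+2\{n\,\tr(\Gamma_P\Gamma_Q)\}^{1/2}.
\]
After multiplication by $pn^{-1/2}$, the block contributes at most $ab\nu+2(a+b)\sigma$. \hfill$\Box$

\medskip
Now take $\eta_t=(r_t,\bu_t)$. Put $\A=\A_1\A_0^{-1}$ and $\rho_t=r_{t-1}\|\A_0\bu_{t-1}\|/(r_t\|\A_0\bu_t\|)$. Then $U(\bmv_t)=(\V_t+\rho_t\A\V_{t-1})/g_t$, where $g_t=\|\V_t+\rho_t\A\V_{t-1}\|$ is almost surely positive for $p\ge2$. With $\ell_t=g_tg_{t-1}$ we have $\ell_tU(\bmv_t)U(\bmv_{t-1})^\top=Y_t^0+Y_t^1+Y_t^2$, where $Y^1=Y^a+Y^b$ and
\begin{align*}
Y_t^0&=\V_t\V_{t-1}^\top,& Y_t^a&=\rho_t\A\V_{t-1}\V_{t-1}^\top,\\
Y_t^b&=\rho_{t-1}\V_t(\A\V_{t-2})^\top,& Y_t^2&=\rho_t\rho_{t-1}\A\V_{t-1}(\A\V_{t-2})^\top .
\end{align*}
Let $Z=Y^1+Y^2$ and $\overline\W=(\ell_s\ell_tW_{st})$. Then $\overline\W=\W_0+\K_1+\K_2$, with
\[
\W_0=[Y^0,Y^0],\quad\K_1=[Y^0,Y^1]+[Y^1,Y^0],\quad\K_2=[Y^0,Y^2]+[Y^2,Y^0]+[Z,Z].
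\]
Under $H_0$ we have $\W=\W_0$. Finally, let $\mu_n=ET(\K_2)$, ${\bf\Omega}=E(\V_t\V_t^\top)$ and $\tau=p\,\tr({\bf\Omega}^2)\in[1,C]$.

\begin{lemma}\label{l2}
Assume (C1), (C2), $n\ge5$ and $p\ge2$. The terms of $\K_1$ have $\sigma\le C\sqrt\Delta$ and $\nu\le C\sqrt{\Delta/p}$. The terms of $\K_2$ have $\sigma\le C\sqrt\Delta$ and $\nu\le C\Delta/\sqrt n$. Moreover $E\ell_t^2\le C$, $\mu_n\ge c\sqrt n\,\Delta$ and, as $n,p\to\infty$,
\[
\frac{\mu_n}{\sqrt{2n}\,\tau}=\{1+o(1)\}\frac{c_1^2\,n\,\tr(\bms_0\bms_1)}{\sqrt2\,\tr(\bms_0^2)} .
\]
\end{lemma}
{\it Proof.} Let $\theta=\Delta/n\le M^2$ and write $\Gamma_j$ for $\Gamma_{Y^j}$. We have $\|\A\|_F^2\le Cp\theta$ and $\|\A\|^2\le C\min(1,p\theta)$. Also $\rho_t\le M^2r_{t-1}/r_t$ and $\rho_t\rho_{t-1}\le M^2r_{t-2}/r_t$. These upper bounds are independent of the directions and have bounded second moments. So (\ref{mom}) and the Cauchy--Schwarz inequality give
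\begin{gather*}
\|\Gamma_0\|\le C/p^2,\quad\|\Gamma_a\|\le C\theta/p,\quad\|\Gamma_b\|\le C\|\A\|^2/p^2,\quad\|\Gamma_2\|\le C\|\A\|^4/p^2,\\
\tr(\Gamma_0)=1,\qquad\tr(\Gamma_a)+\tr(\Gamma_b)+\tr(\Gamma_2)\le C\theta,\\
\tr(\Gamma_a^2)\le CE\{(\V_1^\top\A^\top\A\V_2)^2(\V_1^\top\V_2)^2\}\le C\|\A^\top\A\|_F^2/p^3\le C\theta/p^2 .
\end{gather*}
Both $\Gamma_1$ and $\Gamma_Z$ are at most $3(\Gamma_a+\Gamma_b+\Gamma_2)$ in the semidefinite order. Hence each has norm at most $C\theta/p$ and trace at most $C\theta$, and $\tr(\Gamma_Z^2)\le C\theta/p^2$. Together with $\|\Gamma_2\|\le C\theta^2$, this gives the bounds on $\sigma$, $\nu$ and $E\ell_t^2=E\|Y_t^0+Z_t\|_F^2$.

By symmetry, $Y^0$, $Y^b$ and $Y^2$ have mean zero. Thus $\mu_n=pn^{-1/2}(n-3)(n-4)\|EY_t^a\|_F^2$. With $\B_k=pE(\bu_t\bu_t^\top\|\A_0\bu_t\|^{-k})$,
\[
EY_t^a=p^{-1}c_1E(\|\A_0\bu_t\|^{-1})\,\A_1\B_1\A_0^\top,\qquad{\bf\Omega}=p^{-1}\A_0\B_2\A_0^\top .
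\]
Since $c_1\ge1$ and the eigenvalues of $\B_1$ are at least $1/M$, we get $\mu_n\ge c\sqrt n\,\Delta$. The variable $\|\A_0\bu_t\|^2\in[M^{-2},M^2]$ has mean $\omega^2=\tr(\bms_0)/p$ and variance $O(1/p)$. So $E\|\A_0\bu_t\|^{-1}=\omega^{-1}+o(1)$, and the Cauchy--Schwarz inequality gives $\|\B_k-\omega^{-k}\I\|=o(1)$ for $k=1,2$. Up to factors $1+o(1)$, we obtain $\mu_n=n^{3/2}c_1^2\tr(\bms_0\bms_1)/(p\omega^4)$ and $\tau=\tr(\bms_0^2)/(p\omega^4)$. \hfill$\Box$

\begin{lemma}\label{l3}
Assume (C1) and (C3). There is $C_0$, depending only on $M$, such that:

(i) $P(\|\W_0\|>C_0)\le Cn^{-4}$;

(ii) $\var\{F(\W_0)-T(\W_0)\}\le Cn/\lambda^2$ whenever $4C_0\le\lambda\le\sqrt n$;

(iii) $\|\W_0\|_F^2/(n\tau^2)\to1$ in probability as $n\to\infty$.
\end{lemma}
{\it Proof.} (i) We use the following case of Theorem 2 in \citet{alpt}. Suppose that a $d\times d$ matrix has independent columns $\zeta_i$, with $E\exp(|\langle\zeta_i,\by\rangle|/\psi)\le2$ for all unit vectors $\by$. Then, with probability at least $1-e^{-\sqrt d}$, its norm is at most $C\psi\sqrt d+6\max_i\|\zeta_i\|$. Smaller matrices are padded with zeros.

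Consider a block of $\W_0$. Let $\bf Y$ have as columns the vectorized $Y_t^0$, for $t$ in the column set of the block. They have unit length, and (\ref{mom}) allows $\psi=C/p$. Taking $d=\max(n,p^2)\le Mp^2$, we get $\|{\bf Y}\|\le C$ with probability at least $1-e^{-\sqrt n}$. Given such a $\bf Y$, the rows of the block are independent, and they satisfy the hypothesis with $\psi=C/\sqrt n$ and $d=n$.

The squared length of row $s$ is $n^{-1}\sum_tp^2\langle Y_s^0,Y_t^0\rangle^2$. Given $Y_s^0$, the summands are independent, with bounded moments of each order by (\ref{mom}). By Rosenthal's inequality, this length exceeds a suitable constant with probability $O(n^{-10})$. So the norm $\Lambda$ of the block satisfies $P(\Lambda>C')=O(n^{-9})$ for some constant $C'$. The Frobenius norm gives $E\Lambda^2\le Cn$, and hence $E(\Lambda-C')_+=O(n^{-4})$. By decoupling and convexity, $E(\|\W_0\|-576C')_+=O(n^{-4})$. Take $C_0=576C'+1$.

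(ii) Fix $i$ and let $I=\{i,i+1\}\cap\mathcal I$. Deleting the rows and columns in $I$ turns $\W_0$ into a matrix $\W_0+\K'$ that does not involve $\V_i$. Let $D_i$ be the resulting change in $F-T$, and let $\bm h=\W_0\one$. Then $T(\K')=-2\sum_{t\in I}h_t$, and Proposition \ref{prop}(i) gives
\begin{align}\label{crude}
|D_i|\le2\lambda+2\sum_{t\in I}|h_t|\le4\lambda+\sum_{t\in I}h_t^2/\lambda .
\end{align}
Suppose that $\|\W_0\|\le C_0$. Let $\bw$ be the fixed point for $\W_0$ and $\bm R=\W_0\bw$. Since $\|\K'\|\le C_0\le\lambda/4$,
\[
\mathcal R(\K')\le\frac4\lambda\|\K'\bw\|^2\le\frac4\lambda\Big(2C_0^2+\sum_{t\in I}R_t^2\Big).
\]
Also $\bw^\top\K'\bw=-2\sum_{t\in I}w_tR_t$ and $|w_tR_t-R_t|\le R_t^2/\lambda$. If $|R_t-h_t|\le\lambda$ for all $t\in I$, then $R_t^2/\lambda\le2h_t^2/\lambda+2|R_t-h_t|$, and Proposition \ref{prop}(iii) yields
\[
|D_i|\le C\sum_{t\in I}\{|R_t-h_t|+(1+h_t^2)/\lambda\}.
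\]
Otherwise the same bound follows from (\ref{crude}). As $\|\bm R-\bm h\|\le C_0\|\one-\bw\|\le C_0^2\sqrt n/\lambda$, we obtain $\sum_iD_i^2\le C\lambda^{-2}(n+\sum_th_t^4)$.

Given $Y_t^0$, the odd and the even terms of $h_t$ each form a sum of independent centered variables with $L^4$ norm at most $C/\sqrt n$. So $Eh_t^4\le C$. By (i) and the first bound in (\ref{crude}), the event $\|\W_0\|>C_0$ contributes at most $Cn\lambda^2n^{-2}\le Cn/\lambda^2$ to $\sum_iED_i^2$. The Efron--Stein inequality finishes the proof.

(iii) For $|s-t|\ge3$, the square of the $(s,t)$ entry has mean $\tau^2/n$ and variance $O(n^{-2})$. It is independent of each of the other entries, with $O(n)$ exceptions. So $\|\W_0\|_F^2$ has mean $n\tau^2\{1+o(1)\}$ and variance $O(n)$. \hfill$\Box$

\medskip
The next lemma is the main step. It shows that $F$ responds to the signal as $T$ does, even when $\lambda$ is only a large constant. Put $q=\min(n,p)$ and $\kappa=\sqrt n/q$. Under (C3), $\kappa\le\sqrt M$.

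\begin{lemma}\label{l4}
Assume (C1)--(C3), and let $\be$ be an independent uniform sign vector. For $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and $M$, with the following property. If $C_\delta\le L\le\log n$ and $\Delta\le L^{3/2}\sqrt n$, then with probability at least $1-\delta$,
\[
|F(\W)-F(\W_0)-\mu_n|+|F(\W^{\be})-F(\W_0^{\be})|\le C_\delta\sqrt n\,\{(1+\Delta)L^{-1/2}+\sqrt{\kappa\Delta}\}.
\]
\end{lemma}
{\it Proof.} We may assume $\Delta>0$, and it is enough to bound the first term. For the second, add $e_t$ to $\eta_t$ and replace each $Y_t^j$ by $e_tY_t^j$. The second moment operators and $\|\W_0\|$ do not change, the mean $\mu_n$ becomes zero, and the same argument applies.

We write $\lesssim$ for inequalities up to a constant that depends only on $\delta$ and $M$. They hold on the intersection of $\{\|\W_0\|\le C_0\}$ with finitely many events given by Markov's inequality. The constants are chosen so that this intersection has probability at least $1-\delta/2$. Both $L$ and $n\ge e^L$ may be assumed large.

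{\it Step 1: the normalization.} Scaling the rows and columns of $\W$ by $\min(1,\ell_t)$ gives the same matrix as scaling those of $\overline\W$ by $\min(1,1/\ell_t)$. By Proposition \ref{prop}(i),
\[
|F(\W)-F(\overline\W)|\le\lambda\sum_t\{1-\min(\ell_t,1/\ell_t)\}\le2\lambda\sum_{t=1}^n|g_t^2-1| .
\]
Here $g_t^2-1=2\rho_t\V_t^\top\A\V_{t-1}+\rho_t^2\|\A\V_{t-1}\|^2$. By (\ref{mom}), its absolute mean is at most $C\{\sqrt{\Delta/(np)}+\Delta/n\}$. Since $L\le\log n$ and $p\ge\sqrt{n/M}$,
\[
|F(\W)-F(\overline\W)|\lesssim L^2(\sqrt{n\Delta/p}+\Delta)\lesssim\sqrt n\,(1+\Delta)/L .
\]

{\it Step 2: linearization at $\W_0$.} Let $\bw$ be the fixed point for $\W_0$, and put $a=\sqrt q/L$ and $b=\sqrt n/L$. Then $\one-\bw\in\mathcal X_b$, because $L\ge C_0$. Let $\K$ be symmetric and $N=N_{a,b}(\K)$. If $\|\bx\|_\infty\le1$ and $z=\|\bx\|$, rescaling $\bx$ gives
\[
|\bx^\top\K\bw|\le z\|\K\one\|+N(1+z/a),\qquad|\bx^\top\K\bx|\le N(1+z/a)(1+z/b).
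\]
We have $\lambda ab=\sqrt{qn}$ and $\lambda a^2=q$. Maximizing over $z$ shows that
\begin{align}\label{rem}
\mathcal R(\K)\le3N+32N^2/q+8\|\K\one\|^2/L^2\qquad\text{if }N\le\sqrt{qn}/4 .
\end{align}
Lemmas \ref{l1} and \ref{l2} give
\begin{align}
N_{a,b}(\K_1)&\lesssim\sqrt{n\Delta}/L,&\|\K_1\one\|^2&\lesssim n\Delta/q,\label{k1}\\
N_{a,b}(\K_2)&\lesssim\sqrt q\,\Delta/L^2+\sqrt{n\Delta}/L,&\|\K_2\one\|^2&\lesssim\Delta+\Delta^2.\label{k2}
\end{align}
For $\K=\K_1+\K_2$, the bound on $\Delta$ gives $N/\sqrt{qn}\lesssim L^{-1/4}$, so (\ref{rem}) applies. By Proposition \ref{prop}(iii),
\[
|F(\overline\W)-F(\W_0)-\bw^\top(\K_1+\K_2)\bw|\lesssim\frac{\sqrt q\,\Delta}{L^2}+\frac{\sqrt{n\Delta}}L+\frac{\Delta^2}{L^2}+\frac{n\Delta}{qL^2}\lesssim\frac{\sqrt n\,(1+\Delta)}{L^{1/2}} .
\]

{\it Step 3: the term $\K_2$.} Lemmas \ref{l1} and \ref{l2} also give $N_{b,b}(\K_2)\lesssim\sqrt n(1+\Delta)/L$ and, with (\ref{es}), $|T(\K_2)-\mu_n|\lesssim1+\Delta$. Hence, by (\ref{k2}),
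\[
|\bw^\top\K_2\bw-\mu_n|\le|T(\K_2)-\mu_n|+2b\|\K_2\one\|+N_{b,b}(\K_2)\lesssim\sqrt n\,(1+\Delta)/L .
\]

{\it Step 4: the term $\K_1$.} The map $\bu_t\mapsto(-1)^t\bu_t$ preserves the joint law. It changes the sign of every $Y_t^0$ and fixes every $Y_t^1$, so it sends $(\W_0,\K_1)$ to $(\W_0,-\K_1)$. Therefore, for any $\gamma>0$,
\[
J=F(\W_0+\gamma\K_1)-F(\W_0-\gamma\K_1)
\]
has mean zero, and (\ref{es}) gives $|J|\lesssim L^2\sqrt n$. By Proposition \ref{prop}(iii), $2\gamma|\bw^\top\K_1\bw|\le|J|+2\mathcal R(\gamma\K_1)$. Take $\gamma=L^2/\sqrt{\kappa\Delta}$. By (\ref{k1}), $N_{a,b}(\gamma\K_1)\lesssim Ln^{-1/4}\sqrt{qn}$, so (\ref{rem}) applies. We get
\[
|\bw^\top\K_1\bw|\lesssim\frac{L^2\sqrt n}\gamma+\frac{\sqrt{n\Delta}}L+\frac{\gamma n\Delta}{qL^2}=2\sqrt{n\kappa\Delta}+\frac{\sqrt{n\Delta}}L .
\]
Adding the four bounds proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
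Let $B$ be the set of $t\in\mathcal I$ for which observation $t$ or $t-1$ was replaced. Then $|B|\le2m$, and $\widetilde\W$ agrees with $\W$ outside the rows and columns in $B$.

Suppose that $\|\W\|\le L/2$. In a pass of Step 1, let $\Lambda=\|\widetilde\W_S\|>L$ and $G=S\setminus B$. The eigenvalue equation on $G$ gives $\Lambda\|\bv_G\|\le(L/2)\|\bv_G\|+\Lambda\|\bv_B\|$. Thus $\|\bv_G\|\le2\|\bv_B\|$ and $\|\bv_B\|^2\ge1/5$. So at least one fifth of each decrease of $\sum_td_t$ falls on $B$, and the total decrease is at most $5|B|$. Hence
\begin{align}\label{filter}
\|\W\|\le L/2\quad\text{implies}\quad|\mathcal I\setminus S|\le10m .
\end{align}

Whenever $|\mathcal I\setminus S|\le10m$, we obtain $\W^{\be}_{S\setminus B}$ from $\widetilde\W_S^{\be}$ by at most $2m$ deletions, and from $\W^{\be}$ by at most $12m$ deletions. So $|F(\widetilde\W_S^{\be})-F(\W^{\be})|\le14m\lambda$ for every $\be$, including $\be=\one$. It follows that
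\begin{align}\label{sand}
\pi(0)\le\hat\pi\le\pi(56m\lambda),\qquad\text{where }\ \pi(x)=\frac{1+\#\{j:F(\W^{\be_j})\ge F(\W)-x\}}{n+1}.
\end{align}
The function $\pi$ does not depend on the contamination.

Multiplying each $\bmv_t$ by a sign $\xi_t$ turns $\W$ into $\W^{\be}$ with $e_t=\xi_t\xi_{t-1}$, and every $\be$ arises in this way. Under sign symmetry, $\W,\W^{\be_1},\dots,\W^{\be_n}$ are therefore exchangeable, and $P\{\pi(0)\le\alpha\}\le\alpha$. With (\ref{filter}) and (\ref{sand}), this proves the first claim. The second is Lemma \ref{l3}(i) with $L_0=2C_0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
By Lemmas \ref{l1}--\ref{l3}, $\|\overline\W\|\le\|\W_0\|+\|\K_1+\K_2\|_F=O_p(1)$. Also $g_t^2\ge1-\{\V_t^\top U(\A\V_{t-1})\}^2$. By (\ref{mom}) with $k=4$, we have $\min_tg_t^2\ge3/4$ with probability $1-O(n/p^2)$. So $\|\W\|=O_p(1)$. By (\ref{filter}), Step 3 is reached with probability tending to one, whatever the contamination.

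Let $s_n=\sqrt{2n}\,\tau$ and $b_n=E\{F(\W_0)-T(\W_0)\}$. Note that $\kappa\to0$ and that $\W_0^{\be}$ has the same law as $\W_0$. Lemmas \ref{l3}(ii) and \ref{l4} give
\[
F(\W)=b_n+T(\W_0)+\mu_n+o_p(s_n),\qquad F(\W^{\be})=b_n+\be^\top\W_0\be+o_p(s_n).
\]
For fixed symmetric matrices with zero diagonal and $\|\K\|/\|\K\|_F\to0$, the variable $\be^\top\K\be/(\sqrt2\|\K\|_F)$ is asymptotically standard normal \citep{dejong}. By Lemma \ref{l3}(i) and (iii), the conditional distribution function of $\be^\top\W_0\be/s_n$, given the $\eta_t$, thus converges uniformly to $\Phi$ in probability. The same follows for $\{F(\W^{\be})-b_n\}/s_n$, and for the empirical distribution function of its $n$ conditionally independent copies. Hence, for $x=0$ and for $x=56m\lambda=o(s_n)$,
\[
\pi(x)=1-\Phi\big[\{T(\W_0)+\mu_n\}/s_n\big]+o_p(1).
\]
Finally, $T(\W_0)$ has the same law as $\be^\top\W_0\be$, so $T(\W_0)/s_n$ is asymptotically standard normal. The theorem follows from (\ref{sand}) and Lemma \ref{l2}. \hfill$\Box$

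\subsection{Proof of Theorem \ref{th4}}
Let $\delta=\alpha\beta/4$. The constants $C_\delta$ below depend only on $\delta$ and $M$. We first choose $L$ large, then put $c_*=1/(12L^2)$, and finally choose $C_*$ and $n_0\ge e^L$ large.

{\it Case 1: $\Delta\le L^{3/2}\sqrt n$.} The variables $F(\W_0)$ and $F(\W_0^{\be})$ have the same law, with variance bounded by (\ref{es}). By Lemmas \ref{l2} and \ref{l4}, with probability at least $1-2\delta$,
\[
F(\W)-F(\W^{\be})\ge\sqrt n\,\big[c\Delta-C_\delta\{(1+\Delta)L^{-1/2}+\sqrt\Delta+L^2\}\big].
\]
Let $C_\delta L^{-1/2}\le c/2$. For $C_*$ large, the right side then exceeds $56L^2m$. Hence $E\pi(56m\lambda)\le(n+1)^{-1}+2\delta\le\alpha\beta$. By (\ref{sand}), the test can accept only if $\pi(56m\lambda)>\alpha$. By Markov's inequality, this has probability at most $\beta$.

{\it Case 2: $\Delta>L^{3/2}\sqrt n$.} We show that Step 2 rejects. By (C3) we now have $\sqrt{\Delta/p}\le C\Delta/\sqrt n$. So all terms of $\K=\K_1+\K_2$ have $\nu\le C\Delta/\sqrt n$ and $\sigma\le C\Delta$. Also $ET(\K)=\mu_n$. Put $b=\sqrt n/L$. By Lemmas \ref{l1}--\ref{l3} and (\ref{es}), with probability at least $1-\delta$,
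\[
\|\W_0\|\le C_0,\quad\sum_t\ell_t^2\le C_\delta n,\quad|T(\K)-\mu_n|+2b\|\K\one\|+N_{b,b}(\K)\le C_\delta\sqrt n\,\Delta/L .
\]
Suppose that this event occurs and that Step 2 does not reject. Let $\by$ be the indicator vector of $G=S\setminus B$. Since $\|\W_G\|=\|\widetilde\W_G\|\le L$,
\[
\by^\top\overline\W\by\le L\sum_t\ell_t^2\le C_\delta Ln .
\]
On the other hand, $\|\one-\by\|^2\le12m\le b^2$, so $\one-\by\in\mathcal X_b$. For large $L$ this gives
\[
\by^\top\overline\W\by\ge\mu_n-C_\delta\sqrt n\,\Delta/L-C_0n\ge(cL^{3/2}/2-C_0)n .
\]
The two bounds are incompatible when $L$ is large. \hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}
Let $k=\lfloor p/2\rfloor$ and $\gamma^2=p\Delta/(nk)\le3\Delta/n\le1/2$. Let $\bm z_t=r_t\bu_t$ be i.i.d. $N(\bm0,\I_p)$, and let superscripts $(1)$ and $(2)$ denote the first two blocks of $k$ coordinates. For a $k\times k$ orthogonal matrix $\bO$, put
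\[
\bmv_t^{(2)}=\sqrt{1-\gamma^2}\,\bm z_t^{(2)}+\gamma\bO\bm z_{t-1}^{(1)},
\]
and let the other coordinates of $\bmv_t$ be those of $\bm z_t$. This is a model (\ref{model}) with signal $\Delta$. It satisfies (C1) and (C2) with $M=2$, since $E(r_t^2)E(r_t^{-2})=p/(p-2)$. We have $\tr(\bms_0\bms_1)=p\Delta/n$. For fixed $\Delta$, also $\tr(\bms_0^2)/p\to1$ and $c_1\to1$, which gives the limit of $\beta_S$.

Let $P_{\bO}$ be the law of this series, $\bar P$ its average over Haar distributed $\bO$, and $P_0$ the law of $n$ i.i.d. $N(\bm0,\I_p)$ vectors. Under $P_{\bO}$, the $n-1$ pairs $(\bmv_t^{(2)},\bmv_{t-1}^{(1)})$ are i.i.d. Gaussian, with identity marginal covariances and cross covariance $\gamma\bO$. The remaining coordinates are independent standard normal variables. A Gaussian integral gives
\[
\int\frac{dP_{\bO}}{dP_0}\frac{dP_{\bO'}}{dP_0}\,dP_0=\det(\I_k-\gamma^2\bO^\top\bO')^{-(n-1)} .
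\]
By Molien's formula, the coefficient of $x^j$ in the Haar average of $\det(\I_k-x\bO)^{-(n-1)}$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $n-1$ vectors of $\mathbb R^k$. These invariants are generated by the $n(n-1)/2$ inner products of the vectors \citep{weyl}. The average is therefore at most $(1-x^2)^{-n(n-1)/2}$ for $0\le x<1$. So the Kullback--Leibler divergence satisfies
\[
{\rm KL}(\bar P\|P_0)\le\log\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0\le\frac{n^2}2\,\frac{\gamma^4}{1-\gamma^4}\le6\Delta^2 .
\]
By Pinsker's inequality, the power under $\bar P$ is at most $\alpha+2\Delta$.

For the other bound we follow \citet{marton}. Construct $(\X_t)\sim\bar P$ and $(\X_t')\sim P_0$ one step at a time. Given the past of both series, use a maximal coupling of $\bar P(\cdot\mid\X_1,\dots,\X_{t-1})$ and $N(\bm0,\I_p)$, and let $\delta_t$ be the total variation distance between these two laws. Pinsker's inequality and the chain rule give $\sum_tE\delta_t^2\le3\Delta^2$, so $E(\sum_t\delta_t)^2\le3n\Delta^2$. Let $D=\#\{t:\X_t\ne\X_t'\}$. Then $D-\sum_t\delta_t$ is a sum of martingale differences, with variance at most $E\sum_t\delta_t\le\sqrt{3n}\,\Delta$. Hence $ED^2\le6(n\Delta^2+\sqrt n\,\Delta)$.

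The series that equals $(\X_t)$ if $D\le m$, and $(\X_t')$ otherwise, is an $m$-contamination of $(\X_t')$. So the power under $\bar P$ is at most $\alpha+P(D>m)\le\alpha+ED^2/m^2$. For some $\bO$, the power under $P_{\bO}$ is no larger than this average. \hfill$\Box$

\end{document}
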